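# Online Unsplittable Routing with Time Windows between Two Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online routing problem with time windows of Harks, Heinz, Pfetsch, and Vredeveld when all commodities share one source and one sink and each must use a single path. For polynomial price functions with nonnegative coefficients and degree $d$, the known guarantees are of order $d^{\Theta(d)}$, even on parallel arcs.

First, we give a deterministic algorithm that is $2^{O(d)}$-competitive on every series-parallel network, even against an adversary that may reroute at any moment. This is best possible up to the base. For an arbitrary class of continuous nondecreasing price functions, the optimal ratio on these networks lies between $\frac14\Delta^{1/4}$ and $\Delta^{14}$, where $\Delta$ is the doubling constant of the arc costs. For related machines and jobs with known time windows, we obtain a constant ratio for the time-integrated $\ell_q$-norm, independent of $q$.

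Second, we consider general two-terminal networks. If no path meets a minimal cut more than $w$ times, the ratio is $(O(\log(w+1)))^{d+1}$. If $w$ is unrestricted, no randomized algorithm is better than $(d+1)^{d+1}$-competitive.

Third, for the maximum congestion with unknown expiring times, the optimal deterministic ratio between two terminals is $\Theta(\log(w+1))$.

## 1. Introduction

Harks, Heinz, Pfetsch, and Vredeveld [13] introduced the multicommodity routing problem with time windows (MRTW). Requests for bandwidth appear over time, and each announces how long it will stay. A request must be routed at once and cannot be moved later. Every arc charges a convex function of its current load per unit of time, and the total charge is to be minimized.

For polynomial price functions of degree $d$ and single path routing, they proved that the greedy algorithms U-Seq and U-Seq² are $O(1.77^d d^{d+1})$-competitive. They also found that time windows matter already on parallel arcs, where splittable greedy routing is optimal without them [12] but not with them. They left open what time windows change structurally, and what can be achieved for other price functions.

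We address these questions for unsplittable traffic between two terminals. This case arises when a provider buys bandwidth towards one destination over several alternative routes. It also contains load balancing on related machines, with energy consumption as a typical cost. There are two difficulties. Small commodities may occupy arcs that large ones will need. Moreover, a long commodity may be pushed onto an expensive route by traffic that expires soon afterwards. We show that on series-parallel networks both difficulties together cost only a factor $2^{O(d)}$.

### 1.1. Related Work

Awerbuch et al. [3] showed that greedy load balancing is $O(q)$-competitive in the $\ell_q$-norm, and Caragiannis [10] determined the optimal deterministic ratio for unrelated machines. The routing bound of [13] was refined by Klimm, Schmand, and Tönnis [15] and by Li, Li, and Nagarajan [16]. These results allow many terminals, where a ratio of $d^{\Omega(d)}$ is unavoidable [13].

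For related machines and jobs that never expire, Aspnes et al. [2] obtained a constant ratio for the makespan. The corresponding question for $\ell_q$-norms stayed open until Im, Kell, Panigrahi, and Shadloo [14] gave a constant-competitive algorithm. In routing terms, their theorem covers parallel arcs, monomial prices of one common degree, and no time windows.

Work on temporary jobs mostly concerns the peak load. For unknown durations, Azar et al. [7] gave a constant ratio on related machines, while $\Omega(\sqrt m)$ is necessary for restricted assignment on $m$ machines [4]. The peak $\ell_q$-norm is studied in [6] for identical machines and in [5] with predicted durations. A bound on the peak does not bound the time-integrated cost, since it says nothing about periods of low demand.

The network parameter that we use is the serial-parallel width studied by Deligkas and Meir [11].

### 1.2. Our results

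We present a deterministic algorithm, called Lanes. Our main result (Theorem 4.1) bounds its cost on every two-terminal network in terms of the width and the growth rate of the arc costs. The comparison is with an adversary that can reroute all commodities at every moment.

On series-parallel networks, it follows that the optimal ratio for polynomial prices with nonnegative coefficients is $2^{\Theta(d)}$, whereas the greedy algorithms have ratio $d^{\Theta(d)}$. For any class of price functions, the optimal ratio on these networks is polynomially related to the doubling constant of the costs (Theorem 4.6). The constant ratio of Im et al. [14] thus extends to time windows, to different price functions on different arcs, and to series-parallel networks. To our knowledge, it was not previously known for related machines with time windows. Our constants are large, so the improvement over greedy routing is asymptotic in $d$.

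Some restriction on the network is necessary. Demands of different sizes can imitate different terminal pairs, which gives a lower bound of $(d+1)^{d+1}$ on two-terminal networks of unbounded width (Theorem 4.9). Table 1 collects the bounds.

**Table 1.** Bounds for unsplittable routing between two terminals, for polynomial prices of degree $d\ge1$ with nonnegative coefficients.

| networks | lower bound, any algorithm | lower bound, greedy | upper bound |
|---|---|---|---|
| parallel arcs, series-parallel | $\frac14(3/2)^{d+1}$ | $(d/96)^{d+1}$ | $2\cdot 3200^{d+1}$ |
| width at most $w$ | $\frac14(3/2)^{d+1}$ | $(d/96)^{d+1}$ | $(O(\log(w+1)))^{d+1}$ |
| arbitrary | $(d+1)^{d+1}$ | $(d+1)^{d+1}$ | $O(1.77^d d^{d+1})$ [13] |

Finally, for the maximum congestion, a variant of Lanes does not need to know the expiring times. Its ratio of $O(\log(w+1))$ is optimal up to a constant among deterministic algorithms (Theorem 5.1).

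## 2. Problem Description

We are given a directed network $D=(V,A)$ with a source and a sink. Parallel arcs are allowed. A *path* is a simple directed path from the source to the sink, and we assume that one exists. The incidence vector of a path $Q$ is $\chi_Q$. Each arc has a continuous nondecreasing price function $p_a:\mathbb R_+\to\mathbb R_+$ and the *cost function* $P_a(x)=\int_0^x p_a(z)\,dz$. For $x\in\mathbb R_+^A$ we write
$$\Psi(x)=\sum_{a\in A}P_a(x_a).$$

An input $\sigma$ consists of commodities $j=1,\dots,n$ with demands $d_j>0$ and nonempty time windows $[\tau_j,T_j)$, where $0\le\tau_1\le\dots\le\tau_n$. They are revealed one by one. On seeing $(d_j,\tau_j,T_j)$, an online algorithm chooses a path $Q_j$, which defines the flow $f^{(j)}=d_j\chi_{Q_j}$. With $L(t)=\{j:\tau_j\le t<T_j\}$, the total cost is
$$C(f)=\int_0^\infty \Psi\Big(\sum_{j\in L(t)}f^{(j)}\Big)\,dt. \tag{1}$$

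Let $\mathrm{Opt}(\sigma)$ be the minimum of (1) over all choices of paths. An algorithm is *$c$-competitive* if its (expected) cost is at most $c\cdot\mathrm{Opt}(\sigma)$ for every $\sigma$. Our upper bounds use a smaller benchmark. Let $\mathrm{opt}(t)$ be the minimum of $\Psi$ over all unsplittable routings of $L(t)$, and put
$$\mathrm{Opt}^*(\sigma)=\int_0^\infty \mathrm{opt}(t)\,dt\le \mathrm{Opt}(\sigma).$$

### 2.1. Cost Functions

Each $P_a$ is convex and nondecreasing with $P_a(0)=0$. The upper bound uses only these properties and the following one. The costs have *growth* $q\ge1$ if
$$P_a(cx)\le c^qP_a(x)\qquad\text{for all }a\in A,\ x\ge0,\ c\ge1. \tag{2}$$
The class $\mathcal C_d$ of polynomial price functions with nonnegative coefficients and degree at most $d$ has growth $q=d+1$. We set $N(x)=\Psi(x)^{1/q}$.

**Lemma 2.1.** *Suppose that (2) holds, and let $x,y\in\mathbb R_+^A$.*

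1. *The difference $\Psi(x+y)-\Psi(x)$ is nondecreasing in $x$. In particular, $\Psi(x)+\Psi(y)\le\Psi(x+y)$.*
2. *The function $N$ is nondecreasing, $N(cx)\le cN(x)$ for $c\ge1$, and $N(x+y)\le N(x)+N(y)$.*

*Proof.* Part 1 is the convexity of each $P_a$. In part 2 only the triangle inequality needs an argument. For $\lambda\in(0,1)$, convexity and (2) give
$$\Psi(x+y)\le\lambda\Psi\Big(\frac x\lambda\Big)+(1-\lambda)\Psi\Big(\frac y{1-\lambda}\Big)\le\lambda^{1-q}\Psi(x)+(1-\lambda)^{1-q}\Psi(y). \tag{3}$$
For any $\alpha>N(x)$ and $\alpha'>N(y)$, the choice $\lambda=\alpha/(\alpha+\alpha')$ bounds this by $(\alpha+\alpha')^q$. □

By (2), a cost function that vanishes at a positive argument vanishes everywhere. If some path consists of such arcs, all commodities can be routed for free. We therefore assume that every path has positive cost.

### 2.2. The Width of a Network

A *cut* is a set of arcs that meets every path. The *width* of $D$ is the maximum of $|Q\cap X|$ over all paths $Q$ and all inclusion-minimal cuts $X$. It is less than $|V|$.

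A network is *series-parallel* if it arises from single arcs by series and parallel compositions. Such a network has width 1 by induction. Indeed, a minimal cut of a series composition is a minimal cut of one part, and a minimal cut of a parallel composition consists of a minimal cut of each part.

## 3. The Online Algorithm

Let $D$ have width at most $w$, and put
$$\kappa=\lceil\log_2(8w+1)\rceil .$$
We first construct a system of paths that depends only on the network and its costs. The paths are grouped into blocks, and the costs of different blocks will be almost additive.

### 3.1. Blocks and Lanes

For integers $s\le k$, let $\phi(s,k)$ be the minimum of $N(x)$ over all vectors
$$x=2^s(\chi_{Q_1}+\dots+\chi_{Q_r}),\qquad r=2^{k-s},$$
where paths may be repeated. This is the best way to route a volume of $2^k$ in pieces of size $2^s$. Define the *level* $i(s,k)=\lceil\log_2\phi(s,k)\rceil$. Deleting half of the paths, or doubling all of them, shows that $\phi(s,k)\le\phi(s,k+1)\le2\phi(s,k)$. Hence
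$$i(s,k)\le i(s,k+1)\le i(s,k)+1. \tag{4}$$

A *block* is a pair of integers $\beta=(k,i)$ such that $i=i(s,k)$ for some $s\le k$. We write $i_\beta$ for its second entry. Let $s_\beta$ be the largest such $s$, put $c_\beta=2^{s_\beta}$, and fix a vector $x^\beta$ attaining $\phi(s_\beta,k)$. Thus $x^\beta$ is a flow of value $2^k$, its entries are multiples of $c_\beta$, and $N(x^\beta)\le2^i$.

The flows $x^\beta$ may overlap heavily. We thin each of them out so that it avoids the arcs on which blocks of much smaller volume place more flow.

**Definition 3.1.** Let $\beta=(k,i)$ and $\beta'=(k',i')$ be blocks, and let $h=i-i'$. We say that $\beta'$ *precedes* $\beta$ if $k'+\kappa i'\le k+\kappa i$, that is, if $k'\le k+\kappa h$. A preceding block is *near* $\beta$ if $h\ge0$ and $k'>k-\kappa(h+1)$. All other preceding blocks are *far* from $\beta$. Let $y^\beta$ be the sum of $x^{\beta'}$ over all blocks $\beta'$ far from $\beta$.

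Note that $\beta$ is near itself.

**Lemma 3.2.** *For every block $\beta=(k,i)$ there are paths $Q_1,\dots,Q_r$ with $rc_\beta\ge2^{k-1}$ such that $g^\beta:=c_\beta(\chi_{Q_1}+\dots+\chi_{Q_r})$ satisfies*
$$g^\beta\le x^\beta,\qquad\text{and}\qquad y^\beta_a\le x^\beta_a\ \text{ whenever } g^\beta_a>0 .$$

*Proof.* A far block has either $h\le-1$ and $k'\le k-\kappa|h|$, or $h\ge0$ and $k'\le k-\kappa(h+1)$. So $y^\beta$ is a nonnegative combination of paths of total weight at most
$$2\sum_{l\ge1}2^{k+1-\kappa l}=\frac{2^{k+2}}{2^\kappa-1}\le\frac{2^{k-1}}{w}.$$

Give arc $a$ the capacity $b_a=x^\beta_a$ if $y^\beta_a\le x^\beta_a$, and $b_a=0$ otherwise. Then $b\ge x^\beta-y^\beta$. Every path meets a minimal cut $X$ at least once and at most $w$ times. Therefore
$$\sum_{a\in X}b_a\ge2^k-w\cdot\frac{2^{k-1}}w=2^{k-1}.$$
Every cut contains a minimal one, so the maximum flow value is at least $2^{k-1}$. All capacities are multiples of $c_\beta$. Hence some maximum flow decomposes into paths of weight $c_\beta$, and these paths have the required properties. □

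We call these $r$ paths the *lanes* of $\beta$. Repeated paths count as different lanes.

**Lemma 3.3.** *Let $U$ be a nonempty finite set of blocks. There are vectors $z^\beta\in\mathbb R_+^A$, $\beta\in U$, with $N(z^\beta)\le(6\kappa+1)2^{i_\beta}$ and*
$$\sum_{\beta\in U}g^\beta_a\le\max_{\beta\in U}z^\beta_a\qquad\text{for all }a\in A.$$

*Proof.* Let $z^\beta$ be $x^\beta$ plus the sum of $x^{\beta'}$ over the blocks $\beta'\in U$ near $\beta$. For each $h\ge0$, at most $\kappa(2h+1)$ near blocks have level $i_\beta-h$. The triangle inequality yields
$$N(z^\beta)\le2^{i_\beta}\Big(1+\kappa\sum_{h\ge0}(2h+1)2^{-h}\Big)=(6\kappa+1)2^{i_\beta}.$$

Now fix an arc $a$ on which the left-hand sum is positive. Among the blocks of $U$ with a lane through $a$, choose $\beta=(k,i)$ with $k+\kappa i$ maximal. All of these blocks precede $\beta$. By Lemma 3.2, the far ones together contribute at most $y^\beta_a\le x^\beta_a$, and each near block $\beta'$ contributes at most $x^{\beta'}_a$. The sum is thus at most $z^\beta_a$. □

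### 3.2. Description of Lanes

The algorithm has a parameter $\varepsilon\in[0,1)$. Commodity $j$ has the *class* $s_j=\lceil\log_2d_j\rceil$ and the *probe time*
$$\theta_j=\tau_j+\varepsilon(T_j-\tau_j).$$
We call $[\tau_j,\theta_j)$ the *head* and $[\theta_j,T_j)$ the *body* of its window. A lane of block $\beta$ is *free* for $j$ if the earlier commodities $l$ on this lane with $T_l>\theta_j$ have total demand less than $c_\beta$.

> **Algorithm Lanes.** When commodity $j$ arrives, find the smallest $k\ge s_j$ for which the block $(k,i(s_j,k))$ has a lane that is free for $j$. Route $j$ on such a lane.

A block $(k,i)$ without a free lane holds demand at least $2^{k-1}$, so the search terminates. Commodities that expire during the head of $j$ are ignored. Lanes can therefore be overloaded, but the bodies alone never overload them by more than a factor of two.

**Lemma 3.4.** *At any time $t$, the commodities on a lane of $\beta$ whose bodies contain $t$ have total demand less than $2c_\beta$.*

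*Proof.* Let $j$ be the last of these commodities to arrive. Each of the others satisfies $T_l>t\ge\theta_j$. Since the lane was free for $j$, their total demand is less than $c_\beta$. Moreover, $d_j\le2^{s_j}\le c_\beta$ by the maximality of $s_\beta$. □

**Remark 3.5.** If all demands are integers, one may restrict the construction to $0\le s\le k$ without changing any proof. Only blocks with $k\le2+\log_2\sum_jd_j$ are then needed. Each $x^\beta$ is a scaled integral minimum cost flow with separable convex costs [1, Chapter 14], and the lanes come from a maximum flow and can be stored with multiplicities. Thus, for integral demands, rational times, and rational price functions in $\mathcal C_d$, Lanes runs in polynomial time.

## 4. Competitive Analysis

### 4.1. A General Upper Bound

**Theorem 4.1.** *Let $D$ be a two-terminal network of width at most $w$ whose cost functions have growth $q$. With $\varepsilon=2^{-q}$ and $\kappa=\lceil\log_2(8w+1)\rceil$, every input $\sigma$ satisfies*
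$$\mathrm{Lanes}(\sigma)\le2\,\big(128\,(6\kappa+1)\big)^q\ \mathrm{Opt}^*(\sigma).$$

The proof needs three lemmas. The first shows that heads are cheap in any routing.

**Lemma 4.2.** *Let $f$ be a routing, let $0<\varepsilon<1$, and let $H(t)$ be the sum of $f^{(j)}$ over the commodities whose heads contain $t$. Then $\int\Psi(H(t))\,dt\le\varepsilon\,C(f)$.*

*Proof.* Let $H_j(t)$ be the sum of $f^{(l)}$ over all $l<j$ whose heads contain $t$. Define $F_j(t)$ in the same way with windows in place of heads. Adding the commodities one at a time gives
$$\int\Psi(H(t))\,dt=\sum_j\int_{\tau_j}^{\theta_j}\Big[\Psi\big(H_j(t)+f^{(j)}\big)-\Psi\big(H_j(t)\big)\Big]dt,$$
$$C(f)=\sum_j\int_{\tau_j}^{T_j}\Big[\Psi\big(F_j(t')+f^{(j)}\big)-\Psi\big(F_j(t')\big)\Big]dt'.$$

Fix $j$. The substitution $t'=\tau_j+(t-\tau_j)/\varepsilon$ maps the head of $j$ onto its window. Suppose that $t$ also lies in the head of some $l<j$. Since $\tau_l\le\tau_j$,
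$$\tau_l\le t'\le\tau_l+(t-\tau_l)/\varepsilon<T_l .$$
Hence $H_j(t)\le F_j(t')$. By Lemma 2.1(1), the first integrand at $t$ is at most the second at $t'$. The claim follows from $dt=\varepsilon\,dt'$. □

We call a block $(k,i)$ *full* at time $t$ if the commodities of $L(t)$ assigned to it have total demand at least $2^{k-1}$. The second lemma says that the contents of a full block are expensive for the adversary too.

**Lemma 4.3.** *Let $\beta=(k,i)$ be full at time $t$, and let $J\subseteq L(t)$ be the set of commodities assigned to it. If $x$ is the total flow of any unsplittable routing of $J$, then $2^i\le8N(x)$.*

*Proof.* Let $s$ be the smallest class in $J$. Then $i(s,k)=i$, so $\phi(s,k)>2^{i-1}$. Replace each $j\in J$ by $2^{s_j+1-s}$ copies of its path, each of weight $2^s$. The new weight $2^{s_j+1}$ of $j$ lies between $2d_j$ and $4d_j$. We obtain a flow of value at least $2^k$ that is bounded by $4x$. Keeping exactly $2^{k-s}$ of the copies shows that $\phi(s,k)\le N(4x)\le4N(x)$. □

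Let $U(t)$ be the set of blocks to which some commodity of $L(t)$ is assigned.

**Lemma 4.4.** *For $\varepsilon=2^{-q}$,*
$$\int\sum_{\beta\in U(t)}2^{qi_\beta}\,dt\le2\cdot32^q\ \mathrm{Opt}^*(\sigma).$$

*Proof.* Call a commodity *direct* if it is placed in the first block that it tries, and *forwarded* otherwise.

If $j$ is direct and lies in a block of level $i$, then $2^i<2\phi(s_j,s_j)\le4N(d_j\chi_Q)$ for every path $Q$. Apply this to the paths of an optimal routing of $L(t)$ and use Lemma 2.1(1). It follows that the blocks containing a direct commodity of $L(t)$ contribute at most $4^q\,\mathrm{opt}(t)$ to the integrand.

For the forwarded commodities, let $E_{k,i}$ be the set of times at which $(k,i)$ is a full block. Different blocks contain different commodities. Lemmas 4.3 and 2.1(1), applied to an optimal routing at each time, therefore give
$$\sum_{k,i}2^{qi}\,|E_{k,i}|\le8^q\ \mathrm{Opt}^*(\sigma), \tag{5}$$
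where $|\cdot|$ denotes Lebesgue measure.

Let $W_{k,i}$ be the union of the windows of the forwarded commodities in $(k,i)$. Such a commodity $j$ found no free lane in the block $(k-1,i(s_j,k-1))$, which is therefore full throughout the head of $j$. By (4), the union of all these heads lies in $E_{k-1,i}\cup E_{k-1,i-1}$.

Let $[t_0,t_1)$ be a connected component of this union of heads. If it contains the head of $j$, then
$$T_j\le\tau_j+(t_1-\tau_j)/\varepsilon\le t_0+(t_1-t_0)/\varepsilon .$$
So the windows belonging to this component lie in an interval of length $(t_1-t_0)/\varepsilon$. Summing over the components, we get
$$|W_{k,i}|\le2^q\big(|E_{k-1,i}|+|E_{k-1,i-1}|\big).$$
Together with (5), this yields $\sum_{k,i}2^{qi}|W_{k,i}|\le2^q(1+2^q)8^q\,\mathrm{Opt}^*(\sigma)$. The lemma follows from $4^q+16^q+32^q\le2\cdot32^q$. □

*Proof of Theorem 4.1.* Let $f$ be the routing of Lanes. Split the flow at time $t$ into the part $H(t)$ due to heads and the part $B(t)$ due to bodies. By (3) with $\lambda=\frac12$ and Lemma 4.2,
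$$C(f)\le2^{q-1}\int\Psi(H(t))\,dt+2^{q-1}\int\Psi(B(t))\,dt\le\tfrac12C(f)+2^{q-1}\int\Psi(B(t))\,dt .$$
Hence $C(f)\le2^q\int\Psi(B(t))\,dt$.

Lemma 3.4 gives $B(t)\le2\sum_{\beta\in U(t)}g^\beta$. Using the vectors $z^\beta$ of Lemma 3.3 for the set $U(t)$, we obtain
$$\Psi(B(t))\le2^q\sum_{\beta\in U(t)}\Psi(z^\beta)\le2^q(6\kappa+1)^q\sum_{\beta\in U(t)}2^{qi_\beta}.$$
Integrating and applying Lemma 4.4 completes the proof. □

### 4.2. Polynomial and Other Price Functions

For $w=1$ we have $\kappa=4$ and $128(6\kappa+1)=3200$.

**Corollary 4.5.** *For price functions in $\mathcal C_d$, Lanes is $2\cdot3200^{d+1}$-competitive on series-parallel networks, and $(O(\log(w+1)))^{d+1}$-competitive on two-terminal networks of width at most $w$.*

Now let $\mathcal C$ be any class of continuous nondecreasing price functions that contains a nonzero function. Its *doubling constant* $\Delta\in[2,\infty]$ is the supremum of $P(2x)/P(x)$ over the corresponding cost functions $P$ and all $x$ with $P(x)>0$.

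**Theorem 4.6.** *If $\Delta<\infty$, there is a deterministic $\Delta^{14}$-competitive algorithm for series-parallel networks with price functions in $\mathcal C$. For any $\Delta$, no randomized algorithm has a competitive ratio below $\frac14\Delta^{1/4}$, even for two identical parallel arcs and equal time windows.*

*Proof.* Let $q=\log_2\Delta$, and replace each cost function $P$ by
$$\tilde P(x)=\sup_{c\ge1}c^{-q}P(cx).$$
Since $\Delta$ is finite and $P$ is continuous, $P$ is either zero or positive on all of $(0,\infty)$. Thus $P(2x)\le\Delta P(x)$ for all $x$. For $2^{r-1}\le c\le2^r$ with an integer $r\ge1$, we have $P(cx)\le\Delta^rP(x)$ and $c^q\ge\Delta^{r-1}$. Hence $P\le\tilde P\le\Delta P$.

The function $\tilde P$ is convex and nondecreasing, vanishes at 0, and satisfies (2). By Theorem 4.1, running Lanes on these costs has ratio at most $2\cdot3200^q\Delta\le\Delta^{14}$ for the original costs.

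For the lower bound, take two arcs with cost function $P$, and release two commodities of demand $x$. If they share an arc with probability at least $\frac12$, stop. Otherwise release a third commodity of demand $2x$. The optimum is at most $2P(x)$ in the first case and $2P(2x)$ in the second. The ratio is therefore at least
$$\tfrac14\min\{P(2x)/P(x),\ P(3x)/P(2x)\}. \tag{6}$$

Let $1<\Delta'<\Delta$. Since $(3/2)^2\ge2$, there are $P$ and $y$ with $P(\frac32y)\ge\sqrt{\Delta'}\,P(y)>0$. Choose $x$ with $2x\in[y,\frac32y]$ such that $P(2x)$ is the geometric mean of $P(y)$ and $P(\frac32y)$. Then $x\le y$ and $3x\ge\frac32y$, so both quotients in (6) are at least $\Delta'^{1/4}$. □

For $P(x)=x^{d+1}$, the bound (6) equals $\frac14(3/2)^{d+1}$.

### 4.3. Relation to the Load Balancing Problem

Related machines with speeds $u_a$ correspond to parallel arcs with $P_a(x)=(x/u_a)^q$. If $\ell_a(t)$ is the total size of the jobs alive on machine $a$ at time $t$, divided by $u_a$, then
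$$C(f)^{1/q}=\Big(\int_0^\infty\sum_a\ell_a(t)^q\,dt\Big)^{1/q}.$$
This is the time-integrated $\ell_q$-norm considered in [13]. Taking the $q$-th root in Theorem 4.1 gives the following.

**Corollary 4.7.** *For every real $q\ge1$, Lanes is $6400$-competitive for the time-integrated $\ell_q$-norm on related machines with known time windows. This holds even if the adversary may migrate jobs at any time.*

### 4.4. Lower Bounds on the Competitive Ratio

In this section all time windows are $[0,1)$, and $q=d+1\ge2$.

We first show that greedy routing does not achieve a ratio of $2^{O(d)}$. With one commodity per round, U-Seq and U-Seq² both choose a path that increases the cost least. The instance adapts the lower bound for greedy makespan scheduling in [2].

**Proposition 4.8.** *On parallel arcs with price functions in $\mathcal C_d$, the competitive ratios of U-Seq and U-Seq² are at least $(d/96)^{d+1}$.*

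*Proof.* For $g=0,\dots,d$, group $g$ consists of $16^{d-g}$ arcs with cost $(x/4^g)^q$. We call $x/4^g$ the *height* of such an arc. Phase $i=0,\dots,d$ releases $8\cdot16^{d-i}$ commodities of demand $4^i/8$. Spreading phase $i$ evenly over group $i$ costs less than $2\cdot16^d$ in total. It suffices to show that greedy routing produces a height of at least $d/6$. Suppose it does not.

Let a commodity of phase $i$ raise an arc of group $g$ by $\delta$ to height $\lambda$. Consider another arc, in a group $g'\ge i$ and of current height $\lambda'$. The commodity would have raised this arc by $\delta'=4^{g-g'}\delta\le\frac18$.

If $g'\ge g$, then $\delta'\le\delta$, and the greedy choice and strict convexity give
$$\lambda'\ge\lambda-\delta'\ge\lambda-\tfrac18. \tag{7}$$
If $g'<g$, the greedy choice gives $(\lambda-\delta)^d\delta\le(\lambda'+\delta')^d\delta'$. Since $\lambda<d/6$ and $\ln4<3/2$, it follows that
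$$\lambda'+\delta'\ge(\lambda-\delta)\,4^{-(g-g')/d}\ge\lambda-\delta-(g-g')/4 .$$
For $g\ge i$, both cases imply
$$\lambda'\ge\lambda-(g-i+1)/4. \tag{8}$$

Let $\lambda_i$ be the least height in the groups $g\ge i$ after phase $i$, with $\lambda_{-1}=0$. We show by induction that $\lambda_i\ge(i+1)/4$. If phase $i$ uses a group $g<i$, then (7) gives
$$\lambda_i\ge\lambda_g+(4^{i-g}-1)/8\ge\lambda_g+(i-g)/4 .$$
Otherwise, some group $g=i+r$ with $r\ge0$ receives at least a fraction $2^{-r-1}$ of the phase. One of its arcs then rises by at least $2^{r-1}$, and (8) gives
$$\lambda_i\ge\lambda_{i-1}+2^{r-1}-(r+1)/4\ge\lambda_{i-1}+\tfrac14 .$$
Thus $\lambda_d>d/6$, a contradiction. □

Next we show that the dependence on the width cannot be removed. We use a variant of the Braess graphs of Roughgarden [17].

A *ladder* of length $M$ is a directed line of $M$ *main arcs*, with one *link* arc between any two consecutive ones. For a divisor $\ell$ of $M$, we divide the ladder into $M/\ell$ *segments* of $\ell$ main arcs each. Each segment begins and ends with a main arc. To attach *gates* of length $\ell$ and multiplicity $\nu$ means to add, for each segment, $\nu$ parallel arcs from the source to its first node and $\nu$ parallel arcs from its last node to the sink. We will use the following property.

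(∗) A path that enters and leaves a ladder through gates whose lengths are multiples of $\ell$ traverses a whole segment of length $\ell$.

The input below follows the pattern of shrinking machine sets of Azar, Naor, and Rom [8]. Borst and Kashaev [9] use a weighted input of this kind for $q=2$. The additional step here is to encode the machine sets by the sizes of the demands.

**Theorem 4.9.** *For every $d\ge1$ and $c<(d+1)^{d+1}$, there is a two-terminal network with price functions in $\mathcal C_d$ on which no randomized online algorithm for unsplittable routing is $c$-competitive.*

*Proof.* Fix a large integer $m$. Let $\mathcal H=\sum_{r=1}^m1/r$ and $\Gamma=m!\,q^q\mathcal H$, and let $R\ge m^3\Gamma$ be an integer. Enumerate the nonempty subsets of $\{1,\dots,m\}$ as $S_1,\dots,S_K$, and put
$$M=R^K,\qquad v_h=R^{K-h},\qquad\alpha_h=|S_h|^{-1/q}.$$

*The network.* Take $m$ ladders of length $M$. Main arcs have cost $x^q/M$, and links are free. For each $h$, attach gates of *type* $h$ to the ladders in $S_h$. They have length $R^h$, multiplicity $\nu_h$, and cost $\nu_h^{q-1}x^q/(2mv_h)$ per arc.

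*Batch* $h$ consists of $v_h\nu_h$ commodities of demand $\alpha_h/\nu_h$. Choose $\nu_K,\dots,\nu_1$ in this order, so large that a single commodity of any batch $h'>h$ costs more than $\Gamma$ on a gate of type $h$. This is possible because $q>1$.

*The input.* Let $e_1,\dots,e_m$ be a uniformly random ordering of the ladders. For $r=m,m-1,\dots,1$, release the batch $h$ with $S_h=\{e_1,\dots,e_r\}$. Offline, this batch can be spread evenly over the segments and gates of type $h$ of ladder $e_r$. This costs $1/r$ on the main arcs and at most $1/m$ on the gates. Hence $\mathrm{Opt}\le\mathcal H+1$.

*The online cost.* We show that every deterministic algorithm has expected cost at least
$$(1-1/m)^q\,q^q\,(\mathcal H-q^2). \tag{9}$$
This is clear if it pays more than $\Gamma$ on one of the $m!$ inputs, so assume that it never does. Then no commodity of batch $h$ uses a gate of type less than $h$. Call the average flow on the main arcs of a ladder its *load*. By convexity, a ladder of load $y$ costs at least $y^q$. In particular, all loads are at most $\Gamma$.

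By (∗), a fraction $\mu$ of batch $h$ adds at least $\mu\alpha_h$ to the sum of the loads. On ladders outside $S_h$ it must use gates of type greater than $h$, and so it adds at least $\mu\alpha_hR\ge\mu R/m$. The fraction routed outside $S_h$ is therefore at most $m^2\Gamma/R\le1/m$. Consequently, batch $h$ adds at least $(1-1/m)\alpha_h$ to the total load of the ladders in $S_h$.

Let $r\le r'$. Given the input up to the batch of $\{e_1,\dots,e_{r'}\}$, the ladder $e_r$ is uniformly distributed in this set. Its expected final load is thus at least
$$\Big(1-\frac1m\Big)\sum_{r'=r}^m(r')^{-1-1/q}\ge\Big(1-\frac1m\Big)\,q\,\big(r^{-1/q}-m^{-1/q}\big).$$
Now (9) follows from Jensen's inequality and
$$\sum_{r=1}^m\frac1r\Big(1-\Big(\frac rm\Big)^{1/q}\Big)^q\ge\mathcal H-q\,m^{-1/q}\sum_{r=1}^mr^{1/q-1}\ge\mathcal H-q^2 .$$

By averaging, (9) also holds for randomized algorithms. Its ratio to $\mathcal H+1$ tends to $q^q$ as $m\to\infty$. □

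## 5. Unknown Expiring Times

Suppose now that $T_j$ is revealed only when commodity $j$ expires. Then nothing like Corollary 4.5 holds for deterministic algorithms. To see this, release $m^2$ unit demands on $m$ parallel arcs with cost $x^{d+1}$. Let $m$ demands that share an arc stay for a long time, and let the others expire at once. The ratio approaches $m^d$.

The situation is different for the *congestion*. Here each arc has a capacity $u_a>0$, and the objective is the maximum, over all arcs and all times, of flow divided by capacity. The next theorem extends the constant ratio of Azar et al. [7] for parallel arcs.

**Theorem 5.1.** *For unsplittable routing with unknown expiring times on two-terminal networks of width at most $w$, the optimal deterministic competitive ratio for the congestion is $\Theta(\log(w+1))$.*

*Proof.* *Upper bound.* Put $N(x)=\max_ax_a/u_a$. The construction of Section 3 and Lemmas 3.2–3.4 and 4.3 use only the properties in Lemma 2.1(2) and positivity on paths, so they remain valid. Run Lanes with $\varepsilon=0$. It then needs to know only which commodities are currently alive.

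Let $\Lambda$ be the optimal congestion. A block that receives a direct commodity has $2^i\le4\Lambda$, as in the proof of Lemma 4.4. A block that receives a forwarded commodity has $2^i\le16\Lambda$, by (4) and Lemma 4.3. Lemmas 3.3 and 3.4 now bound the congestion by $32(6\kappa+1)\Lambda$.

*Lower bound.* Let $K$ be large. Take one ladder of length $M=4^K$ whose arcs have capacity 1. For $h=0,\dots,K$, attach gates of length $2^h$, multiplicity $\nu_h=K^{K-h}$, and capacity $1/\nu_h$ per arc. The width is at most $2M+1$.

Initially all main arcs are *marked*. Before phase $h\ge1$, each segment of length $2^h$ keeps one of its two marks, chosen by an independent fair coin. Phase $h=0,\dots,K$ releases $\nu_hM/2^h$ commodities of demand $1/\nu_h$. If the congestion reaches $K$ during a phase, the input ends with that phase.

Otherwise, no commodity of phase $h$ has used a gate of length less than $2^h$. By (∗), each traverses a segment of length $2^h$, and we call the first such segment its *home*. A commodity expires as soon as its home contains no mark.

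For such a phase $h$ and for $g\ge h$, let $Y_{h,g}$ be the demand of phase $h$ whose home contains a mark of phase $g$. Condition on the coins up to phase $h$. Then $Y_{h,g}$ is a sum of independent variables with values in $[0,K]$, one for each segment of length $2^g$. Its mean is $M/2^g$, so its variance is at most $KM/2^g$. By Chebyshev's inequality,
$$\tfrac12\,M/2^g\le Y_{h,g}\le\tfrac32\,M/2^g \tag{10}$$
fails with probability at most $4K2^{-K}$. For large $K$ we can therefore fix the coins so that (10) holds for all these pairs $(h,g)$.

If the congestion never reaches $K$, then by (10) the $M/2^K$ final marks carry an average flow of at least $(K+1)/2$. So the algorithm has congestion at least $K/2$ in either case.

Offline, sort the commodities of phase $h$ by decreasing expiring time. Deal them cyclically to the segments of length $2^h$, giving each commodity its own gate arcs. During phase $g$, the surviving commodities form a prefix of this order. By (10), they place at most $\frac32 2^{h-g}+1/\nu_h$ on any arc of the ladder; for $h=g$ this bound is immediate. The sum over $h\le g$ is at most 5.

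The ratio is thus at least $K/10$. Choosing the largest $K$ with $2\cdot4^K+1\le w$ proves the claim for large $w$, and for bounded $w$ it is trivial. □

## 6. Conclusions and Open Questions

On series-parallel networks with two terminals, the effect of time windows on unsplittable routing is limited. For every class of price functions, the upper bound with time windows is polynomial in the lower bound without them (Theorem 4.6). For polynomial prices, the superexponential ratio of the greedy algorithms can be avoided on these networks (Corollary 4.5 and Proposition 4.8). It cannot be avoided on two-terminal networks in general (Theorem 4.9).

Several questions remain. The optimal base for series-parallel networks lies between $3/2$ and $3200$, and a small base would make the approach useful for the degrees that occur in practice. The logarithmic dependence on the width is tight for the congestion with unknown expiring times, but we do not know whether it is tight in Theorem 4.1. Finally, our analysis uses that commodities are revealed in the order of their release times. It is open whether a ratio of $2^{O(d)}$ is possible when time windows can be booked in advance in arbitrary order.

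## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows*, Prentice Hall, 1993.

[2] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, *On-line routing of virtual circuits with applications to load balancing and machine scheduling*, J. ACM, 44 (1997), pp. 486–504.

[3] B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan, and J. Vitter, *Load balancing in the $L_p$ norm*, in Proc. FOCS, 1995, pp. 383–391.

[4] Y. Azar, A. Z. Broder, and A. R. Karlin, *On-line load balancing*, in Proc. FOCS, 1992, pp. 218–225.

[5] Y. Azar, N. Buchbinder, and T. Epshtein, *Load balancing with duration predictions*, arXiv:2512.12202, 2025.

[6] Y. Azar, A. Epstein, and L. Epstein, *Load balancing of temporary tasks in the $\ell_p$ norm*, Theor. Comput. Sci., 361 (2006), pp. 314–328.

[7] Y. Azar, B. Kalyanasundaram, S. Plotkin, K. R. Pruhs, and O. Waarts, *On-line load balancing of temporary tasks*, J. Algorithms, 22 (1997), pp. 93–110.

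[8] Y. Azar, J. Naor, and R. Rom, *The competitiveness of on-line assignments*, J. Algorithms, 18 (1995), pp. 221–237.

[9] S. Borst and D. Kashaev, *Improved online load balancing in the two-norm*, arXiv:2511.03345, 2025.

[10] I. Caragiannis, *Better bounds for online load balancing on unrelated machines*, in Proc. SODA, 2008.

[11] A. Deligkas and R. Meir, *Directed graph minors and serial-parallel width*, in Proc. MFCS, 2018.

[12] T. Harks, S. Heinz, and M. E. Pfetsch, *Competitive online multicommodity routing*, in Proc. WAOA 2006, vol. 4368 of LNCS, pp. 240–252.

[13] T. Harks, S. Heinz, M. E. Pfetsch, and T. Vredeveld, *Online multicommodity routing with time windows*, ZIB-Report 07-22, Zuse Institute Berlin, 2007.

[14] S. Im, N. Kell, D. Panigrahi, and M. Shadloo, *Online load balancing on related machines*, in Proc. STOC, 2018; arXiv:1709.10455.

[15] M. Klimm, D. Schmand, and A. Tönnis, *The online best reply algorithm for resource allocation problems*, arXiv:1805.02526, 2019.

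[16] K. Li, Y. Li, and V. Nagarajan, *Tight analysis for online generalized network design with power functions*, arXiv:2611.30912, 2026.

[17] T. Roughgarden, *On the severity of Braess's paradox: designing networks for selfish users is hard*, J. Comput. Syst. Sci., 72 (2006), pp. 922–953.
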